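# Discovering Agents without Experiments in Generic Continuous Causal Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kenton et al. define agents by how they would adapt to a changed world, and discover them by intervening on every variable and mechanism. They leave open when observation alone suffices. We show that one observational distribution generically suffices in a nonparametric class of causal games. In this class, all variables are real-valued and recorded, and mechanisms are smooth and positive with logistic tails. Each decision is a chosen shift plus noise whose law may depend on its observations, and play is at a smooth, nondegenerate equilibrium. The graph, the number of agents and the payoff functions are unknown. Outside a meagre set of games on each equilibrium branch, the distribution determines exactly which variables are decisions with at least one observation. It also determines their observations, terminal goals and preferences over actions. When every decision has an observation and the connectedness assumption of Kenton et al. holds, we recover the agents and characterise observational equivalence of game graphs.

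## 1 Introduction

Can an agent be recognised just by watching it? Kenton et al. (2022) give a reason to doubt it. A system may be optimal for a goal by accident, like a rock that happens to plug a pipe. They therefore locate agency in counterfactual adaptation, and their algorithms take all interventional distributions as input. These include interventions that rewrite one agent's utility while freezing the policies of the others. Such access is rarely available for a deployed AI system, an organism or a market. Their Section 5.3 leaves the observational case for future work.

We show that, with continuous actions, accidental optimality is exceptional. An optimised decision has zero average marginal effect on its utility *in every context it observes*. This imposes a continuum of equations on the joint distribution. We prove that in a generic game a non-decision cannot satisfy these equations nontrivially, even when any utility function of the remaining variables, of at most linear growth, may be tried.

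Our results concern the fully observed smooth games and regular equilibria of Section 3.1. The first contribution is an algorithm whose only input is the observational density. Under a condition we call *agent-faithfulness*, it finds the decisions that have observations, their parents and their terminal goals (Theorem 1). The second and main contribution is that agent-faithfulness holds generically, in the sense of Baire category, on every game graph and every regular equilibrium branch (Theorem 2). The third is that nothing more about the game graph can be learnt, provided that every decision has an observation and each agent is connected by its goals (Theorem 3).

The obstacle to proving genericity is agency itself. If we perturb a mechanism to destroy a coincidence, the agents respond and might restore it. We construct rapidly oscillating perturbations that leave every agent's incentives almost unchanged, but remain visible to an observer.

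### 1.1 Example

A farm records the weather $Z$, irrigation $D$, soil moisture $X$, yield $U$ and freight traffic $Y$. The causal graph is

$$Z\to D\to X\to U\to Y,\qquad Z\to X .$$

A controller sees $Z$ and sets a noisy valve to maximise an unknown function of $U$. We receive the joint distribution, without being told what the variables mean.

Conditional independences orient none of these edges. Nevertheless, in a generic game our algorithm finds that $D$ is the only decision, that it observes $Z$, and that its goal is $U$ rather than $X$ or $Y$. It also orients every edge.

### 1.2 Other Approaches to Recognising Agents

Earlier work falls into four groups.

- *Experiments.* Kenton et al. (2022) recover game graphs over finite variables from interventions. Ward et al. (2024) infer intentions from how a policy responds to interventions.
- *Scores and teleological models.* Orseau et al. (2018) compare agent and device explanations of behaviour. MacDermott et al. (2024) measure the goal-directedness of a candidate decision, and note that their measure requires more than observational data. Compagno (2023) studies evidence for the ends of an action within a causal model.
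- *Inverse optimisation.* Inverse reinforcement learning (Ng and Russell, 2000) and Euler equation methods (Hansen and Singleton, 1982; Escanciano et al., 2021) infer the objective of a given decision-maker. From the latter we borrow the use of first-order conditions as conditional moment restrictions.
- *Non-uniqueness.* Any variable can be described as an agent if arbitrary utilities are allowed (Jørgensen et al., 2026). Any choice of action variables admits a percept–action representation (Pazem et al., 2026).

We know of no earlier theorem that identifies the decisions and their goals from one distribution, with both the graph and the utilities unknown.

### 1.3 What counts as evidence of agency

Two restrictions keep our test from being vacuous. First, the candidate decision must make a difference to expected utility. This excludes constant utilities.

Second, the utility may not refer directly to the candidate decision or its observations. Otherwise any variable $V$ with parents $\mathbf S$ would optimise $-(V-\mathbb E[V\mid \mathbf S])^2$. Causal games meet this restriction, since the utilities that a decision can affect are separate, downstream nodes.

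### 1.4 Outline

Section 2 recalls game graphs. Section 3 contains the model, the algorithm and the main proofs. Section 4 gives examples, including cases where discovery is impossible, and Section 5 discusses the scope of the results.

## 2 Background

Let $\mathbf V$ be a set of $n$ variables. In a directed acyclic graph (DAG), $\mathbf{Pa}^V$ denotes the parents of $V$, and $\mathbf{Fa}^V=\mathbf{Pa}^V\cup\{V\}$. A *v-structure* is a path $X\to Y\leftarrow Z$ with $X$ and $Z$ non-adjacent.

Two DAGs have the same d-separations, and the same factorising distributions, exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). A distribution is *faithful* if its conditional independences are exactly the d-separations. It then determines the skeleton and v-structures (Spirtes et al., 2000). If $X$ and $Y$ are d-connected given $\mathbf S$, then some binary Bayesian network on the DAG makes them dependent given $\mathbf S$ (Meek, 1995; see Boeken et al., 2024, Lemma 2).

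A *game graph* $\mathcal G$ is a DAG whose nodes are chance, decision or utility nodes, with each decision and utility node assigned to one agent (Koller and Milch, 2003; Hammond et al., 2023). The parents of a decision are its *observations*, and an outcome of them is a *context*.

A utility node $U$ is a *goal* of a decision $D$ if they belong to the same agent and some directed path from $D$ to $U$ avoids that agent's other utility nodes. These pairs correspond to the terminal mechanism edges of Kenton et al. (2022, Lemma 3). Where stated, we use two assumptions. The first is theirs.

**Assumption 1.** Each agent has a decision and a utility node, and joining its decisions to their goals gives a connected graph on its decision and utility nodes.

**Assumption 2.** Every decision has at least one observation.

A set is *meagre* if it is a countable union of nowhere dense sets. In an open subset of a complete metric space, the complement of a meagre set is dense.

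## 3 Discovering Agents from Observation

### 3.1 Smooth causal games

Let $\mathcal B$ be the space of smooth functions that are bounded together with each of their derivatives. Its topology is given by the norms $\|\cdot\|_j$, which bound the derivatives of order at most $j$.

Let $\rho$ be the logistic density, and write $\rho(x_{\mathbf A})=\prod_{V\in \mathbf A}\rho(x_V)$. Since $(\log\rho)'\in\mathcal B$, every derivative of $\rho$ is bounded by a multiple of $\rho$.

**Definition 1 (Smooth causal game).** A game $\theta$ on $\mathcal G$ specifies:

- for each node, a conditional density $p_V(v\mid \mathbf{pa})=\rho(v)e^{g_V(v,\mathbf{pa})}$ on $\mathbb R$, with $g_V\in\mathcal B$;
- for each utility node, a payoff $r_U(x)=\lambda_Ux+b_U(x)$, with $\lambda_U\in\mathbb R$ and $b_U\in\mathcal B$.

An agent's utility is the sum of its payoffs. Games form a complete metrisable space $\Theta$, with coordinates $(g_V,\lambda_U,b_U)$. The closed subspace $\Theta_\Sigma$ fixes $r_U(x)=x$, which is the convention of Kenton et al.

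At a decision, $p_D$ describes execution noise. In context $s$, the agent chooses a shift $\pi_D(s)$, and $D$ has density $p_D(d-\pi_D(s)\mid s)$. Policy profiles $\pi=(\pi_D)_D$ range over the Banach space $\mathcal C$ of bounded continuous profiles. We write $p^\pi$ for the joint density. If $\pi\in\mathcal B$, then $p^\pi=\rho e^{g}$ with $g\in\mathcal B$, and its marginals have the same form.

Fix such a density, a variable $V$ and a set $\mathbf S\not\ni V$. A *candidate utility* is a measurable function $w$ of the remaining variables $\mathbf I$, with

$$\|w\|:=\sup |w(x_{\mathbf I})|/(1+|x_{\mathbf I}|)<\infty .$$

Its action values and average marginal effect are

$$Q_w(v,s)=\mathbb E[w\mid V=v,\mathbf S=s],\qquad \Gamma_w(s)=\mathbb E[\partial_vQ_w(V,s)\mid \mathbf S=s].$$

We have $Q_w=\int we^g\rho(x_{\mathbf I})\,dx_{\mathbf I}\big/\int e^g\rho(x_{\mathbf I})\,dx_{\mathbf I}$. Derivatives in $(v,s)$ never fall on $w$, which gives two bounds.

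- **(B1)** For fixed $g$ and each $j$, $\|Q_w\|_j\le C_j\|w\|$.
- **(B2)** On sets where $\|g\|_1$ is bounded, $Q_w$, $\partial_vQ_w$, $\Gamma_w$ and the ratios $p(x_{\mathbf A})/\rho(x_{\mathbf A})$ are Lipschitz in $g$, from $\|\cdot\|_1$ to $\|\cdot\|_0$. This holds uniformly over $\|w\|\le1$.

For a decision $D$, let $u_D$ be the sum of its agent's payoffs at descendants of $D$. The other payoffs are unaffected by $D$. With $\mathbf S=\mathbf{Pa}^D$, the function $Q_{u_D}$ does not depend on $\pi_D$. The value of a shift $a$, and the incentive to change the current shift, are

$$J_D(a,s)=\int p_D(d-a\mid s)\,Q_{u_D}(d,s)\,dd,\qquad F_D(\theta,\pi)(s)=\partial_aJ_D(\pi_D(s),s).$$

For $\pi\in\mathcal B$, a change of variables shows that $F_D=\Gamma_{u_D}$.

**Definition 2 (Regular equilibrium).** A profile $\pi\in\mathcal B$ is a regular equilibrium of $\theta$ if:

1. $F(\theta,\pi)=0$;
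2. $\sup_s\partial_a^2J_D(\pi_D(s),s)<0$ for every $D$; and
3. $\partial_\pi F(\theta,\pi)$ is invertible on $\mathcal C$.

Only local optimality is required. The last condition follows Harsanyi (1973). It ensures that the agents have a well-defined response to small changes in their world.

**Lemma 1 (Equilibrium branches).** *Let $\pi$ be a regular equilibrium of $\theta$. For $\theta'$ in an open neighbourhood $O$ of $\theta$, the equation $F(\theta',\cdot)=0$ has a unique solution $\pi(\theta')$ near $\pi$ in $\mathcal C$. It is a regular equilibrium, depends continuously on $\theta'$ as an element of $\mathcal B$, and satisfies*

$$\|\pi(\theta')-\pi\|_0\le C\,\|F(\theta',\pi)\|_0 .$$

*Proof.* Absorbing $\pi$ into the decision mechanisms is a homeomorphism of $\Theta$, so we may take the given equilibrium to be zero.

For any profile $\pi$, write $p^\pi(x)=\rho(x)e^{\Lambda(x,\pi(x))}$, where $\pi(x)$ is the vector of shifts. The function $\Lambda(x,a)$ and its derivatives are bounded for bounded $a$, and $F_D=\mathbb E[u_D\,\partial_{a_D}\Lambda\mid\mathbf{Pa}^D]$. Thus $F_D$, and likewise $\partial_a^2J_D$, is a ratio of integrals against $\rho$ of smooth functions of $(x,\pi(x))$. These functions and their derivatives grow at most linearly in the integrated variables, and the denominator is bounded away from zero. Hence $F$ is smooth in $\pi\in\mathcal C$. Both $F$ and its derivatives are continuous in the game, locally uniformly in $\pi$.

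Put $L=\partial_\pi F(\theta,0)$. For $\theta'$ near $\theta$, the map $\pi\mapsto\pi-L^{-1}F(\theta',\pi)$ is a $\frac12$-contraction of a small ball about zero. This gives existence, uniqueness, continuity in $\mathcal C$ and the estimate. Conditions 2 and 3 persist by continuity.

For smoothness, translate all variables by $\tau\in\mathbb R^n$, obtaining a game $\theta'_\tau$. The map $(\tau,\pi)\mapsto F(\theta'_\tau,\pi)$ is smooth, with derivatives continuous in $\theta'$. By the implicit function theorem, the same is true of $\tau\mapsto\pi(\theta'_\tau)\in\mathcal C$. Uniqueness identifies $\pi(\theta'_\tau)$ with the translate of $\pi(\theta')$. Its $\tau$-derivatives at zero are therefore the partial derivatives of $\pi(\theta')$, which are thus bounded and continuous in $\theta'$. ∎

We call $\theta'\mapsto\pi(\theta')$ a *regular branch*. Such branches exist whenever every decision can affect its agent's utility.

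**Lemma 2 (Existence).** *If every decision in $\mathcal G$ has a goal, then some game in $\Theta_\Sigma$ has a regular equilibrium in which every shift is globally optimal in its context.*

*Proof.* Put $\beta=4\rho$ and $\bar\beta=\int\beta\rho$. Let $\gamma_V=\beta-\bar\beta$ for decisions, and $\gamma_V=\beta-\bar\beta+\tanh$ for other nodes. Define

$$p_V(v\mid\mathbf{pa})=\rho(v)\Big(1+\frac{\gamma_V(v)}{4n}\sum_{Y\in\mathbf{Pa}^V}\beta(y)\Big).$$

At zero shift, $\mathbb E[\beta(V)\mid\mathbf{pa}]$ is affine in the values $\beta(y)$, with positive coefficients. So is $\mathbb E[V\mid \mathbf{pa}]$ for a utility node. It follows that $Q_{u_D}(d,s)=A(s)+B\beta(d)$ with $B>0$.

Both $p_D(\cdot\mid s)$ and $\beta$ are even and strictly decreasing in $|d|$. Hence $J_D(\cdot,s)$ is maximised at zero, where its second derivative is $-B\int p_D'\beta'<0$. This is uniform in $s$, because the sums $\sum\beta(y)$ lie in a compact interval.

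Now shift another decision $D'$ by $t$ times a bounded function. If $D'$ is not a descendant of $D$, then $Q_{u_D}$ keeps the form above, so $F_D$ stays zero. If it is a descendant, then $\mathbb E[\beta(D')\mid\mathbf{pa}]$ changes by $O(t^2)$, and so does $Q_{u_D}$. Thus $\partial_\pi F$ multiplies each coordinate by $\partial_a^2J_D$, and is invertible. ∎

### 3.2 A test for decisions

**Definition 3 (Rationalisation).** A candidate utility $w$ *rationalises* $(V,\mathbf S)$ if $\Gamma_w\equiv0$ and $\partial_vQ_w\not\equiv0$. For $\mathbf T$ disjoint from $\mathbf S\cup\{V\}$, we say that $\mathrm{Test}(V,\mathbf S,\mathbf T)$ *succeeds* if some candidate depending only on $\mathbf T$ rationalises $(V,\mathbf S)$.

The test depends only on the observational density. At a regular equilibrium, $u_D$ rationalises $(D,\mathbf{Pa}^D)$. Indeed, condition 1 of Definition 2 gives $\Gamma_{u_D}\equiv0$, and condition 2 makes $Q_{u_D}(\cdot,s)$ non-constant in every context. The next definition rules out accidental successes.

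**Definition 4 (Agent-faithfulness).** A regular equilibrium is agent-faithful if the following hold.

- **(F1)** Its density is faithful to $\mathcal G$.
- **(F2)** If $\mathbf S$ is a non-empty set of neighbours of $V$ and some candidate rationalises $(V,\mathbf S)$, then $V$ is a decision and $\mathbf S\subseteq\mathbf{Pa}^V$.
- **(F3)** If $D$ is a decision with an observation and $w$ rationalises $(D,\mathbf{Pa}^D)$, then $Q_w(\cdot,s)$ is an affine function of $Q_{u_D}(\cdot,s)$ for every $s$.
- **(F4)** If such a $w$ depends only on $\mathbf T$, where $\mathbf T\cap\mathbf{Fa}^D=\varnothing$, then $\mathbf T$ meets every directed path from $D$ to a utility node of its agent.

### 3.3 Discovering game graphs

The algorithm first finds the decisions. It then walks downstream from each one, discarding variables for as long as the decision can be rationalised without them.

**Algorithm 1 (Observational Agent Discovery).** The input is a density $p$.

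1. Find the skeleton and v-structures from the conditional independences of $p$.
2. For each $V$, run $\mathrm{Test}(V,\mathbf S,\mathbf V\setminus(\mathbf S\cup\{V\}))$ for every non-empty set $\mathbf S$ of neighbours. If any test succeeds, label $V$ a decision and take the largest successful $\mathbf S$ as its parents.
3. Choose a DAG $\mathcal H$ with this skeleton, these v-structures and these parents of decisions.
4. For each decision $D$, start with $\mathbf R=\{D\}$. While some unexamined $X\notin\mathbf R$ is a child in $\mathcal H$ of a node in $\mathbf R$, run
$$\mathrm{Test}\big(D,\ \mathbf{Pa}^D,\ \mathbf V\setminus(\mathbf{Pa}^D\cup\mathbf R\cup\{X\})\big).$$
On success, add $X$ to $\mathbf R$. On failure, label $X$ a goal of $D$.
5. Label all goals as utility nodes. Make each connected component of the decision–goal graph an agent.

Step 3 may leave a choice of DAG. The next lemma shows that this choice does not affect step 4.

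**Lemma 3.** *Suppose $\mathcal G$ and $\mathcal H$ have the same skeleton, v-structures and parents of $D$. For every set $\mathbf A\ni D$, the same nodes are reachable from $D$ by directed paths within $\mathbf A$ in both graphs.*

*Proof.* Take a shortest directed path in $\mathcal G$ from $D$ to a given node within $\mathbf A$. It has no chords, by minimality and acyclicity. Its first edge has the same direction in $\mathcal H$. The first later edge to be reversed in $\mathcal H$ would create a new v-structure. So the whole path is directed in $\mathcal H$, and the claim follows by symmetry. ∎

**Theorem 1 (Correctness of Algorithm 1).** *Let $p$ be the density of an agent-faithful regular equilibrium of a smooth causal game on $\mathcal G$.*

1. *Algorithm 1 finds the skeleton and v-structures of $\mathcal G$, and exactly those decisions that have an observation. It finds the parents and goals of each such decision.*
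2. *For each such decision and each context, $p$ determines $Q_{u_D}(\cdot,s)$ up to a positive affine transformation.*
3. *Under Assumptions 1 and 2, the algorithm finds all node types and the partition into agents.*

*Proof.* **Causal structure.** Step 1 is correct by (F1).

**Decisions.** For a decision with an observation, the test succeeds on its parent set. By (F2), every successful set is a subset of the parents of a decision. So step 2 is correct, and $\mathcal G$ itself is a possible choice in step 3.

**Goals.** We show inductively that $\mathbf R$ contains no utility node of $D$'s agent, and that each of its nodes is reachable from $D$ within $\mathbf R$. Let $X$ be the next node examined, and $\mathbf T$ the third argument of the test.

If $X$ is not a utility node of this agent, then $u_D$ depends only on $\mathbf T$, and the test succeeds. If it is, Lemma 3 gives a directed path in $\mathcal G$ from $D$ to $X$ within $\mathbf R\cup\{X\}$. So $X$ is a goal, and the test fails by (F4).

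Every goal is eventually examined. By Lemma 3, it is reached in $\mathcal H$ by a path that avoids the agent's other utility nodes.

**Preferences.** Fix $s$, and take any rationalising $w$ for which $Q_w(\cdot,s)$ is non-constant. One exists, namely $u_D$. By (F3), this gives $Q_{u_D}(\cdot,s)$ up to an affine map with non-zero slope. The sign of the slope is determined by condition 2 of Definition 2.

**Agents.** Under Assumption 2, all decisions and goals have been found. Under Assumption 1, every utility node is a goal, and the components are exactly the agents. ∎

Part 2 has a counterfactual consequence. The density $p$ predicts how a decision would best respond to any change in its execution noise, with the other policies held fixed.

### 3.4 Agent-faithfulness is generic

**Theorem 2 (Generic agent-faithfulness).** *Let $\mathcal G$ be any game graph, and let $\theta\mapsto\pi(\theta)$ be a regular branch on an open subset $O$ of $\Theta$ or of $\Theta_\Sigma$. The games in $O$ for which $\pi(\theta)$ is not agent-faithful form a meagre set.*

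We will cover these games by countably many nowhere dense sets. For each set, we take an arbitrary $\theta_0\in O$ and open neighbourhood $O_0\subseteq O$, and find a non-empty open subset of $O_0$ that avoids it.

Absorb the equilibrium into the mechanisms, so that $\pi(\theta_0)=0$, and write $p$ for its density. Shrink $O_0$ so that Lemma 1 applies around $\theta_0$, and so that $\|\pi(\theta)\|_2$ and the $\|g_V\|_2$ are bounded on $O_0$. For some $k$, the set $O_0$ contains a $\|\cdot\|_k$-ball about $\theta_0$. Let $N\to\infty$ and put

$$\varepsilon=N^{-k-2}.$$

We perturb $\theta_0$ by oscillations of frequency $N$ and amplitude $O(\varepsilon)$. One operation is to *relabel* a variable $V$ by an increasing diffeomorphism $\chi$. This means recording $\chi(V)$ in place of $V$, and transforming the mechanisms of $V$ and its children accordingly. Our relabellings satisfy $\|\chi-\mathrm{id}\|_{k+1}=O(\varepsilon N^{k+1})$. Every game $\theta_N$ constructed below is therefore within $O(1/N)$ of $\theta_0$ in $\|\cdot\|_k$, and lies in $O_0$ for large $N$.

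A quantity is *negligible* if it is $O(N^{-j})$ for every $j$, uniformly in its arguments and over $\|w\|\le1$. We write $\approx$ for equality up to a negligible term. No fixed power of $\varepsilon$ is negligible.

We use a standard averaging estimate. Let $q$ be a trigonometric polynomial in angles $(\alpha_V)$, with bounded degree and coefficients polynomially bounded in $N$. Let $\bar q$ be its average over the angles of a set $\mathbf I$. Suppose that $f$ is smooth in those variables of $\mathbf I$ on which $q$ depends, and that $f$ and each of these derivatives are $O(1+|x_{\mathbf I}|)$, uniformly in $N$. Then

$$\int f(x)\,q(Nx)\,\rho(x_{\mathbf I})\,dx_{\mathbf I}\ \approx\ \bar q(Nx)\int f(x)\,\rho(x_{\mathbf I})\,dx_{\mathbf I}. \tag{1}$$

To see this, expand $q$ and repeatedly integrate each oscillating term by parts. In our applications $f$ is also smooth in the variables outside $\mathbf I$, with the same bounds. We may then differentiate (1) in those variables, since doing so costs only powers of $N$.

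Call a sequence $\theta_N\in O_0$ *quiet* if $F(\theta_N,0)\approx0$.

**Lemma 4.** *For a quiet sequence, the quantities in (B2) differ negligibly between zero shift and equilibrium.*

*Proof.* Lemma 1 gives $\|\pi(\theta_N)\|_0\approx0$. Second derivatives are bounded, so Landau's inequality $\|\partial_i f\|_0^2\le4\|f\|_0\|\partial_i^2f\|_0$ gives $\|\pi(\theta_N)\|_1\approx0$. The two log-densities therefore differ negligibly in $\|\cdot\|_1$. Now apply (B2). ∎

**Lemma 5.** *For each $V$, let $t_V$ be a trigonometric polynomial in the angles of $\mathbf{Fa}^V$, even in each angle and of mean zero in $\alpha_V$. Put $q_V=1+\varepsilon t_V$. Form $\theta_N$ by multiplying each $p_V$ by $q_V(Nx)$ and renormalising. Then $\theta_N$ is quiet, and remains so if $\varepsilon\cos(Nx_U)$ is added to one payoff. Its zero-shift marginals satisfy*

$$p^N(x_{\mathbf A})/p(x_{\mathbf A})\approx q_{\mathbf A}(Nx_{\mathbf A}), \tag{2}$$

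*where $q_{\mathbf A}$ is the average of $\prod_Vq_V$ over the angles outside $\mathbf A$.*

*Proof.* By (1), the normalisers are $\approx1$, and (2) follows. Up to sign, the normalisers and the density of the context, $F_D(\theta_N,0)$ is the integral of

$$\big(u_D+\varepsilon\cos Nx_U\big)\big(q_D\,\partial_dp_D+Np_D\,\partial_{\alpha_D}q_D\big)\prod_{V\ne D}p_Vq_V$$

over the variables outside $\mathbf{Pa}^D$. The cosine is present only if the perturbed payoff is part of $u_D$.

Apply (1) to each term. The terms containing $\partial_{\alpha_D}q_D$ are odd in $\alpha_D$, so they average to zero. The other terms reduce to multiples of

$$\int u_D\,\partial_dp_D\prod_{V\ne D}p_V\qquad\text{and}\qquad\int\partial_dp_D\prod_{V\ne D}p_V .$$

The first vanishes because zero shift is an equilibrium of $\theta_0$. The second vanishes on integrating out the descendants of $D$, and then $d$. ∎

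*Proof of Theorem 2.* We treat (F1), then (F2) and (F3) together, and finally (F4).

**Independences.** Let $X$ and $Y$ be d-connected given $\mathbf S$. The games in which $X\perp Y\mid\mathbf S$ at equilibrium form a closed set. Suppose $\theta_0$ belongs to it.

Take a binary network $(P_V)$ in which this independence fails. The functions

$$2P_V\big(\operatorname{sgn}\cos\alpha_V\mid\operatorname{sgn}\cos\alpha_{\mathbf{Pa}^V}\big)$$

are conditional densities on the circle, even in each angle. Their Fejér means are even trigonometric polynomials with mean one in $\alpha_V$. These are bounded by $2$ and converge in $L^1$, so the dependence survives at some finite order. Write these Fejér means as $1+t_V$, and apply Lemma 5.

At a suitable point $\alpha^*$, the expression

$$q_{XY\mathbf S}\,q_{\mathbf S}-q_{X\mathbf S}\,q_{Y\mathbf S}$$

is a polynomial in $\varepsilon$ that is non-zero at $\varepsilon=1$. For small $\varepsilon$, its magnitude is therefore at least $c\varepsilon^j$, for some $c>0$ and $j$. Since $p$ satisfies the independence, (2) and Lemma 4 show that the equilibrium of $\theta_N$ violates it at $x=\alpha^*/N$ for large $N$. The closed set thus has empty interior.

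**Decisions and preferences: the exceptional sets.** Fix $V$ and a non-empty set $\mathbf S$ of its neighbours. Take smooth, compactly supported functions $h_1,h_2$ of $v$ and $\varphi$ of $s$. Define

$$m_i^w(s)=\mathbb E\big[h_i(V)\,\partial_vQ_w(V,s)\mid\mathbf S=s\big].$$

There are two cases.

- *Case A: $V$ is not a decision, or $\mathbf S\not\subseteq\mathbf{Pa}^V$.* Choose $Z\in\mathbf S$, taking a child of $V$ if $V$ is a decision. Put $\sigma=z$, $f_1=1$, $f_2=0$ and $h_2=0$.
- *Case B: $V$ is a decision and $\mathbf S=\mathbf{Pa}^V$.* Let $\sigma$ be the sum of the coordinates of $s$. Put $f_1=m_2^{u_V}$ and $f_2=-m_1^{u_V}$.

Evaluating at the equilibrium of $\theta$, set

$$\ell_\theta(w)=\int\varphi\,(f_1m_1^w+f_2m_2^w)\,ds .$$

For $\delta>0$, let $\mathcal Z$ be the set of games admitting a candidate $w$ with $\|w\|\le1$, $\Gamma_w\equiv0$ and $|\ell_\theta(w)|\ge\delta$. We show that $\mathcal Z$ is nowhere dense. By (B2), we may assume that $|\ell_\theta(w)-\ell_{\theta_0}(w)|\le\delta/2$ for all $\theta\in O_0$ and $\|w\|\le1$. In the construction, $f_i$ and $m_i^w$ refer to $\theta_0$.

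**The perturbation.** Let

$$\eta=\cos(N\sigma)\,\big(f_1(s)\cos Nv+f_2(s)\sin Nv\big).$$

In Case A, let $Y$ be whichever of $V$ and $Z$ is the child of the other. In Case B, let $Y=V$. Multiply $p_Y$ by $1+\varepsilon\eta$ and renormalise. The normaliser differs negligibly from $1$, as do its derivatives from zero.

Next relabel $V$ by a map $\chi$, and write $\psi=1/\chi'$. If $V$ is a decision, take $\chi(v)=\int_0^v1/\psi$, where

$$\psi=1+\varepsilon(h_1\cos Nv+h_2\sin Nv). \tag{3}$$

Otherwise take $\chi(v)=v-(\varepsilon/N)h_1(v)\sin Nv$, for which (3) holds up to a uniform $o(\varepsilon)$. If $V$ is a utility node, keep $\lambda_V$ and replace $b_V$ by $b_V\circ\chi^{-1}$. This defines $\theta_N$, which lies in $\Theta_\Sigma$ if $\theta_0$ does.

We compute in the old coordinate $v$. Up to the normaliser, the joint density is $p\,(1+\varepsilon\eta)$. Differentiation in the new coordinate becomes $\psi\,\partial_v$. If $V$ is a utility node, its payoff gains the term $-\lambda_V(\varepsilon/N)h_1\sin Nv$.

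Since $\eta$ depends only on $(v,s)$, it cancels from $Q_w$. Also $\mathbb E[\eta\mid s]\approx0$. At zero shift we therefore have

$$\Gamma^N_w(s)\approx A_N(s)+\varepsilon\cos(N\sigma)\,B_N(s), \tag{4}$$

where $A_N=\mathbb E[\psi\,\partial_vQ_w\mid s]$ and, by (1) and (3),

$$B_N=\mathbb E\big[\psi\,(f_1\cos NV+f_2\sin NV)\,\partial_vQ_w\mid s\big]=\tfrac{\varepsilon}{2}(f_1m_1^w+f_2m_2^w)+o(\varepsilon). \tag{5}$$

The expectations here are under $p$. When $V$ is a decision, (3) is exact. In that case the error in (5) is negligible, and $A_N\approx\Gamma_w$.

**The perturbation is quiet.** First let $D\ne V$ be a decision. Write $\xi=\partial_d\log p_D$, and let $u_D^N$ be its utility in $\theta_N$. As in Lemma 5, we must integrate

$$u_D^N\,\big(\xi+\varepsilon\eta\,\xi+\mathbf 1_{Y=D}\,\varepsilon\,\partial_d\eta\big)\,p$$

over the variables outside $\mathbf{Pa}^D$. There are four kinds of term.

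- The term $u_D\xi$ integrates to zero, by equilibrium.
- For $u_D\eta\,\xi$, suppose first that $D$ observes every argument of $\eta$. Then $\eta$ factors out, leaving zero. Otherwise one of its arguments is integrated. Since $\eta$ has mean zero in that angle, the term is negligible.
- The term $u_D\,\partial_d\eta$ occurs only when $D=Z$. It contains $\sin Nd$, so it is negligible.
- Terms containing $u_D^N-u_D$ occur only in Case A, with $V$ a descendant of $D$. Then $v$ is integrated. These terms oscillate as $\sin Nv$ or $\sin Nv\cos Nv$, so they are negligible.

Now suppose $V$ itself is a decision. In Case A, $Z$ is its child, and is integrated out when computing $Q_{u_V}$ given $\mathbf{Fa}^V$. This function and its derivative change negligibly, so

$$F_V(\theta_N,0)\approx\mathbb E[\psi\,\partial_vQ_{u_V}\mid\mathbf{Pa}^V]\approx F_V(\theta_0,0)=0 .$$

In Case B, apply (4) and (5) to $w=u_V$. Our choice of $f_1,f_2$ gives $f_1m_1^{u_V}+f_2m_2^{u_V}=0$, so again $F_V(\theta_N,0)\approx0$.

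**The observer sees the perturbation.** By Lemma 4, (4) also holds at the equilibrium of $\theta_N$. Since $\psi$ is bounded and independent of $s$, (B1) bounds every derivative of $A_N$, uniformly in $N$ and $\|w\|\le1$. Integrating (4) against $\varphi\cos N\sigma$ now gives

$$\int\varphi(s)\cos(N\sigma)\,\Gamma_w^N(s)\,ds=\frac{\varepsilon^2}{4}\big(\ell_{\theta_0}(w)+o(1)\big),$$

uniformly over $\|w\|\le1$.

Fix a large $N$. Then $\|\Gamma^N_w\|_0$ has a common positive lower bound over all $w$ with $\|w\|\le1$ and $|\ell_{\theta_0}(w)|\ge\delta/2$. By (B2), this persists in a neighbourhood of $\theta_N$ within $O_0$. That neighbourhood avoids $\mathcal Z$.

Let $\delta$ range over the positive rationals, and $h_1,h_2,\varphi$ over countable $L^1$-dense families. Outside the resulting sets $\mathcal Z$, the equation $\Gamma_w\equiv0$ forces $f_1m_1^w+f_2m_2^w\equiv0$ for all $h_1,h_2$.

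In Case A, this says that $\partial_vQ_w\equiv0$, which proves (F2). In Case B, it says that $\partial_vQ_w(\cdot,s)$ and $\partial_vQ_{u_V}(\cdot,s)$ are linearly dependent for every $s$. The latter is non-zero, which proves (F3).

**Goals.** Fix a decision $D$ and a set $\mathbf T$ disjoint from $\mathbf{Fa}^D$. Fix also a path $D=X_0\to\dots\to X_j=U$ that avoids $\mathbf T$ and ends at a utility node of the same agent. For $M\in\mathbb N$, let $\mathcal Z_M$ contain the games in which

$$\partial_dQ_w(\cdot,s)=\partial_dQ_{u_D}(\cdot,s)$$

for some context $s$ and some function $w$ of $\mathbf T$ with $\|w\|\le M$. If (F3) holds and (F4) fails, then rescaling the offending $w$ places the game in one of these sets. It remains to show that each is nowhere dense.

Apply Lemma 5 with $t_{X_i}=\cos\alpha_{X_i}\cos\alpha_{X_{i-1}}$ for $1\le i\le j$, and all other $t_V=0$. Add $\varepsilon\cos Nx_U$ to the payoff at $U$. In $\Theta_\Sigma$, we obtain the same effect by relabelling $U$ by $x\mapsto x+\varepsilon\cos Nx$. Compared with changing the payoff, this only relabels an argument of $F$. It gives the same $Q_w$ and $Q_{u_D}$, because $U\notin\mathbf T\cup\mathbf{Fa}^D$.

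Average over the angles of $X_1,\dots,X_j$. The product $\prod_iq_{X_i}$ has average $1$, while $\cos\alpha_U\prod_iq_{X_i}$ has average $(\varepsilon/2)^j\cos\alpha_D$. The function $w$ involves none of these variables, and $u_D$ is smooth. So (1) and Lemma 4 give, at the equilibrium of $\theta_N$,

$$\partial_d\big(Q^N_{u_D^N}-Q^N_w\big)\approx\partial_d\big(Q_{u_D}-Q_w\big)-N\varepsilon(\varepsilon/2)^j\sin Nd .$$

Integrate against $\rho(d)\sin Nd$. By (B1), the result is $\approx-\frac12N\varepsilon(\varepsilon/2)^j$, uniformly in $s$ and $\|w\|\le M$. For a fixed large $N$, this is bounded away from zero. By (B2), a neighbourhood of $\theta_N$ avoids $\mathcal Z_M$.

There are finitely many choices of nodes, sets and paths. We have therefore covered all failures of (F1)–(F4) by countably many nowhere dense sets. ∎

### 3.5 Observational equivalence

Algorithm 1 may leave some edge directions undetermined. We now show that no observational method could determine them.

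**Theorem 3 (Equivalence of game graphs).** *Let $\mathcal G$ and $\mathcal G'$ be game graphs on $\mathbf V$ satisfying Assumptions 1 and 2. Their smooth causal games have the same set of regular equilibrium densities if and only if the graphs have:*

- *the same skeleton and v-structures;*
- *the same decisions, with the same parents; and*
- *the same utility nodes and partition into agents.*

*This holds both for $\Theta$ and for $\Theta_\Sigma$.*

*Proof.* **Sufficiency.** Take a regular equilibrium on $\mathcal G$, absorbed into the mechanisms. Factorise its density $p$ along $\mathcal G'$, and keep the payoffs. The new conditionals have the form required by Definition 1, and the decision mechanisms are unchanged. In both games,

$$p^\pi=p\prod_D\frac{p_D(d-\pi_D(\mathbf{pa}^D)\mid\mathbf{pa}^D)}{p_D(d\mid\mathbf{pa}^D)} .$$

By Lemma 3, each decision has the same descendants, and hence the same $u_D$. So $J$ and $F$ agree in the two games, and zero shift is a regular equilibrium of both.

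**Necessity.** By Lemma 2 and Theorem 2, each graph has an agent-faithful equilibrium density. By hypothesis, it is also an equilibrium density for the other graph. Applying (F1) in both directions gives the same d-separations. Applying (F2) in both directions then gives the same decisions and parents.

Let $U$ be a goal of $D$ in $\mathcal G$, and take a path witnessing this. The utility of $D$ in $\mathcal G'$ rationalises $D$. So, by (F4) for $\mathcal G$, the path contains a utility node of $D$'s agent in $\mathcal G'$. Let $U'$ be the first one.

By Lemma 3, the nodes of the path up to $U'$ contain a directed path from $D$ to $U'$ in $\mathcal G'$. By (F4) for $\mathcal G'$, this contains a utility node of $D$'s agent in $\mathcal G$. That node can only be $U$. Hence $U'=U$, and $U$ is a goal of $D$ in $\mathcal G'$.

By symmetry, the goals agree. Assumption 1 then gives the same utility nodes and agents. ∎

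When utility is the sum of the utility nodes, the exact density can be replaced by samples.

**Corollary 1.** *There is an estimator with the following property. Given independent samples from any agent-faithful regular equilibrium of a game in $\Theta_\Sigma$, on any graph over $\mathbf V$, it almost surely returns the output of Algorithm 1 for all sufficiently large sample sizes.*

*Proof.* Fix a rule for choosing $\mathcal H$, and restrict each test to sums of variables. The proof of Theorem 1 still applies, because every success it requires is witnessed by some $u_D$. The output now depends on finitely many statements. Each is a conditional independence, an equation $\Gamma_w\equiv0$, or an equation $\partial_vQ_w\equiv0$.

Let $\mathcal K_B$ contain the densities $\rho e^g$ with $\|g\|_1\le B$ and $B$-Lipschitz gradient $\nabla g$. It is compact under locally uniform $C^1$ convergence of $g$. By dominated convergence, each of our statements defines a closed subset. Each pattern of truth values therefore defines a countable union of compact sets. List all these compact sets, over all patterns and all $B\in\mathbb N$.

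Let $(\phi_i)$ be continuous functions bounded by $1$ that separate distributions. Use the metric $\sum_i2^{-i}|\mathbb E_\mu\phi_i-\mathbb E_\nu\phi_i|$, in which the listed sets remain compact. With $m$ samples, select the first set within $m^{-1/4}$ of the empirical distribution, and run the algorithm on its pattern.

The expected distance from the empirical distribution to $p$ is at most $m^{-1/2}$. The bounded differences inequality and the Borel–Cantelli lemma show that the distance is eventually below $m^{-1/4}$, almost surely. The finitely many sets preceding the first one that contains $p$ lie at positive distance from $p$. So that set is eventually selected. ∎

This enumeration argument follows Dembo and Peres (1994). It gives consistency, but no rate.

## 4 Examples

### 4.1 Irrigation

Consider an agent-faithful equilibrium on the graph of Section 1.1. Step 2 labels only $D$ as a decision, and orients $Z\to D\to X$. Acyclicity and the absence of v-structures orient the remaining edges. Step 4 discards $X$, since $r_U(U)$ still rationalises $D$. It cannot discard $U$, since no function of $Y$ does.

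Soil moisture alone also rationalises $D$, through $w(X)=\mathbb E[r_U(U)\mid X]$. It is a pseudo-terminal goal in the sense of MacDermott et al. (2024). The algorithm distinguishes it from the true goal by continuing downstream until rationalisation fails.

### 4.2 Actor-critic

Take the actor-critic graph of Kenton et al., with actor $A$, critic $K$, state $X$ and reward $Y$:

$$A\to X\to Y\to U^K,\qquad A\to U^A\leftarrow K,\qquad U^A\to U^K .$$

Add a context that affects $X$ and is observed by both decisions, and take a generic game on a regular branch. The search from $A$ passes through $X$, $Y$ and $U^K$, and stops at $U^A$. The search from $K$ passes through $U^A$ and stops at $U^K$. The algorithm finds two agents, although each decision influences both utilities.

### 4.3 Breaking Assumptions

**No observations.** Without an observation, optimality imposes only one equation. A suitable payoff can then turn a rock into an agent.

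**Proposition 1.** *There is a non-empty open set of agent-free smooth networks on $X\to Y$ whose densities are also regular equilibrium densities of games in $\Theta$ with decision $X$ and utility node $Y$.*

*Proof.* Take $p_X=\rho$, $p_Y(y\mid x)=\rho(y-\tanh x)$ and payoff $\beta=4\rho$. Then $Q_\beta$ is even and strictly decreasing in $|x|$. As in Lemma 2, zero shift is a regular equilibrium. The function $Q_{\tanh}$ is strictly increasing, so the number $\Gamma_{\tanh}$ is positive.

For nearby mechanisms, use the payoff $\beta-(\Gamma_\beta/\Gamma_{\tanh})\tanh$. This makes $F=0$, and regularity persists by continuity. ∎

**Finite actions.** Let $Z,D,U$ be binary, with $Z\to D\to U$ and $Z\to U$. Suppose the intended action is flipped with a context-dependent probability below $\frac12$. Any positive network in which the more likely action is strictly better in each context is then an equilibrium. This is an open condition, so accidental optimality is not exceptional here.

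## 5 Discussion

### 5.1 Scope of the results

Genericity is relative to the whole model, including the dependence of execution noise on context. Theorem 2 makes no claim about thin subfamilies, such as games with context-independent noise. Structured models can indeed fail. For example, a linear regulator that exactly cancels a disturbance makes its target independent of that disturbance, violating (F1). We also do not cover hidden variables or policies with jumps.

The test requires decisions to be recorded in the units in which agents shift them. Our conclusions are thus relative to a choice of variables and scales. This is consistent with the frame-dependence discussed by Kenton et al. (2022) and Abel et al. (2025).

Finally, the unrestricted test is an exact statement about a density. A non-decision may come very close to being rationalised, and we give no finite-sample guarantee with unknown payoffs. Corollary 1 concerns $\Theta_\Sigma$ only.

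### 5.2 Relationship to causal discovery

Generic faithfulness is known for discrete Bayesian networks (Meek, 1995) and nonparametric ones (Boeken et al., 2024). Our proof of (F1) borrows the latter's polynomial interpolation of mechanisms. Those results do not apply directly, because equilibrium densities form a thin subset of all networks. The quiet perturbations let us move within that subset.

Conditions (F2)–(F4) resemble completeness assumptions in econometrics, whose genericity was studied by Andrews (2017). Here the relevant operators depend on the agents' equilibrium responses, and their kernels must retain the true utilities.

The edge directions fixed by Theorem 3 are exactly those fixed by observational data together with a separate intervention on each decision (Hauser and Bühlmann, 2012). In this sense each decision supplies one experiment to a passive observer.

## 6 Conclusion

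In fully observed smooth causal games at regular equilibrium, one distribution generically reveals every decision that has an observation, together with its terminal goals and its preferences over actions. Under Assumptions 1 and 2, it determines the game graph up to the equivalence of Theorem 3. Extending this to hidden variables and to context-independent execution noise remains open.
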